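# Correlation inequalities for the eigenvalues of sums of complex Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact eigenvalue densities for sums of complex Wishart matrices are known only for special covariances. We derive instead inequalities that hold at every matrix size. We first extend the complex case of the Gaussian correlation inequality beyond convex sets: under a centred circular Gaussian law, sublevel sets of continuous, phase-invariant plurisubharmonic functions are positively correlated. For sums of central complex Wishart matrices with arbitrary covariances, this covers the events that largest eigenvalues, determinants or mutual informations stay below given levels. We then treat all bounded increasing functions of the ordered eigenvalues. For jointly circular Gaussian matrices, each with independent standard entries but with arbitrary cross-correlations, a sum of such statistics is larger in convex order than under independence. The same theorem shows that a continuous, phase-invariant plurisubharmonic potential stochastically lowers all eigenvalues of an uncorrelated Wishart matrix. It also places the spectrum of a sum of independent complex Wishart matrices, with any positive definite covariances, between the spectra of two sums with scalar covariances.

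## I. Introduction

Wishart matrices entered statistics as the sample covariance matrices of Gaussian data [1,2]. Their complex version also describes multi-antenna communication, where the eigenvalues of a Wishart matrix $H$ determine the mutual information $\log\det(1+H)$ [3]. Pooling several populations, or receiving several transmitters, produces a sum of Wishart matrices with unequal covariances. One often needs several such sums at once, and they are dependent because they share summands.

Kumar [4] obtained the joint eigenvalue density for two complex summands when one covariance is scalar. He asked about general covariances, about more summands, and about a structure behind the problem. Akemann, Checinski and Kieburg [5] found the kernel of his ensemble and supersymmetric integral representations for the general case. A determinantal family with additive inverse variances was studied in [6].

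Outside solvable families it is natural to look for inequalities. Royen's Gaussian correlation inequality [7], and the extensions discussed in [8], concern convex sets. They apply to the largest eigenvalue, but not in general to the other eigenvalues, the determinant or the mutual information. Barthe and Cordero-Erausquin [9] proved that two plurisubharmonic functions have nonnegative covariance if one is phase invariant. Their result concerns the functions themselves rather than their sublevel sets.

Product inequalities for moments are now known for Gaussian coordinates [10] and for principal minors of a Wishart matrix [11]. The preprints [12], whose full texts we have not seen, appear to treat related spectral questions. Ordered eigenvalues are also known to increase stochastically with the noncentrality of a Wishart matrix [13].

We prove two correlation inequalities for non-convex events, both for centred complex matrices. The first allows arbitrary covariances, and covers continuous symmetric increasing statistics that are convex in the logarithms of the eigenvalues. The second allows arbitrary increasing statistics. Its reference ensembles are uncorrelated Wishart matrices or, under a commutation condition, those of [6].

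Our analytic tool is a complex counterpart of Caffarelli's contraction theorem [14], whose real form was applied to Gaussian correlation in [15]. Our algebraic tool is a correspondence between increasing spectral events and polynomial ideals.

## II. Distribution of the sum and plurisubharmonic potentials

Let $A_1,\dots,A_m$ be independent complex matrices with $n$ rows. The matrix $A_j$ has density proportional to $e^{-\operatorname{tr}A_j^\dagger\Sigma_j^{-1}A_j}$, with $\Sigma_j>0$. We write

$$H=\sum_{j=1}^m A_jA_j^\dagger=XX^\dagger,\qquad X=(A_1,\dots,A_m).$$

Let $\sigma_j^-$ and $\sigma_j^+$ be the smallest and largest eigenvalues of $\Sigma_j$. The density of $X$ is proportional to

$$e^{-\sum_j\operatorname{tr}A_j^\dagger A_j/\sigma_j^+}\,e^{-W(X)},\qquad W(X)=\sum_j\operatorname{tr}A_j^\dagger\big(\Sigma_j^{-1}-1/\sigma_j^+\big)A_j. \tag{1}$$

Only $W$ breaks the rotational invariance. We shall use just two of its properties, which we now describe in general.

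Let $K>0$ act on $\mathbb C^d$, and choose orthonormal coordinates in which $K=\operatorname{diag}(k_1,\dots,k_d)$. Let $\gamma$ be the probability measure with density $\pi^{-d}\det K\,e^{-z^\dagger Kz}$. A function is *invariant* if $f(e^{itK}z)=f(z)$ for all real $t$. For $K=1$ this is invariance under a common phase.

A continuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. For smooth $f$ this means that the matrix $f''=(\partial_a\bar\partial_bf)$ is positive semidefinite. Convex functions are psh.

We call $W:\mathbb C^d\to\mathbb R$ *admissible* if it is continuous, invariant and psh, and we put

$$d\gamma_W=e^{-W}d\gamma\big/\mathbb E_\gamma e^{-W}.$$

Eq. (1) is of this form. For smooth invariant $f$ we define

$$\mathcal Df(z)=\frac{d}{dt}f(e^{tK/2}z)\Big|_{t=0}=\sum_ak_az_a\partial_af(z).$$

For admissible $W$, the function $W(e^{tK/2}z)$ is subharmonic in $t\in\mathbb C$ and independent of $\operatorname{Im}t$. It is therefore convex in real $t$. It tends to $W(0)$ as $t\to-\infty$, so it is nondecreasing. Thus $W\ge W(0)$, and $\mathcal DW\ge0$ when $W$ is smooth.

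Let $\Psi$ be the class of smooth admissible functions with bounded real second derivatives. To $\psi\in\Psi$ we attach the bounded positive function

$$h_\psi=\det(1+\psi'')\,e^{-\mathcal D\psi}.$$

To find its mean, put $\varphi=|z|^2+s\psi$ with $0\le s\le1$, and let $C=\det(\varphi'')(\varphi'')^{-1}$. Cofactors satisfy $\sum_b\bar\partial_bC_{ba}=0$, and we have $\bar\partial_b\mathcal D\varphi=\sum_ck_cz_c\varphi''_{cb}$. Hence

$$\partial_s\big(\det\varphi''\,e^{-\mathcal D\varphi}\big)=\sum_{a,b}\bar\partial_b\big(C_{ba}\,\partial_a\psi\,e^{-\mathcal D\varphi}\big).$$

The vector field on the right and its divergence have Gaussian decay, because $\mathcal D\varphi\ge z^\dagger Kz$. Integration over $z$ and $s$ gives

$$\mathbb E_\gamma h_\psi=1. \tag{2}$$

This is an instance of the Duistermaat–Heckman formula [16]. Densities of this type are familiar from Kähler–Ricci solitons [17].

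The important point is that every $\gamma_W$ is a limit of such densities with $\psi$ *still psh*. Call an admissible $W$ *regular* if it is smooth and equals $c\,z^\dagger Kz+c'$ outside a compact set, with $c\ge0$. The Appendix shows that every admissible function is a pointwise limit of regular ones with a common lower bound. It also shows that for regular $W$ there are $\psi_l\in\Psi$ with

$$h_{\psi_l}\longrightarrow e^{-W}\big/\mathbb E_\gamma e^{-W}\quad\text{pointwise and boundedly.} \tag{3}$$

For positive semidefinite matrices $P$ and $Q$,

$$\frac{\det(1+P+Q)}{\det(1+P)}=\det\big(1+Q^{1/2}(1+P)^{-1}Q^{1/2}\big)\le\det(1+Q).$$

Since $\mathcal D$ is linear, it follows that $h_\psi h_{\tilde\psi}\ge h_{\psi+\tilde\psi}$ for all $\psi,\tilde\psi\in\Psi$. Eq. (2) then gives $\mathbb E_\gamma h_\psi h_{\tilde\psi}\ge1$. We pass to regular potentials by Eq. (3), and to admissible ones by bounded convergence. This proves our first result.

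**Theorem 1.** *For admissible $W_1$ and $W_2$,*

$$\mathbb E_\gamma\,e^{-W_1-W_2}\ \ge\ \mathbb E_\gamma e^{-W_1}\;\mathbb E_\gamma e^{-W_2}. \tag{4}$$

*Consequently, for all real $c_1,c_2$,*

$$\gamma(W_1\le c_1,\ W_2\le c_2)\ \ge\ \gamma(W_1\le c_1)\,\gamma(W_2\le c_2). \tag{5}$$

Eq. (5) follows by applying Eq. (4) to $l(W_i-c_i)_+$ and letting $l\to\infty$. For $K=1$ and convex $W_i$, it is the phase-invariant case of Royen's inequality, which we have not used.

## III. Statistics of eigenvalues

For a matrix $X$ with $n$ rows, let $\lambda(X)=(\lambda_1\ge\dots\ge\lambda_n)$ be the eigenvalues of $XX^\dagger$. "Increasing" means nondecreasing in the coordinatewise order. Matrices are *jointly circular Gaussian* if they are complex-linear functions of one standard complex Gaussian vector.

Let $u$ be continuous, symmetric and increasing on $[0,\infty)^n$, and convex as a function of $(\log\lambda_1,\dots,\log\lambda_n)$. At positive ordered $\lambda$, it is a supremum of functions $c_0+\sum_ac_a\log\lambda_a$ with $c_1\ge\dots\ge c_n\ge0$. These are psh in $X$, since $\lambda_1\cdots\lambda_a=\|\wedge^aX\|_{\rm op}^2$. Replacing $X$ by the block matrix $(X,\delta1)$ and letting $\delta\to0$ removes the restriction to positive $\lambda$. So $u(\lambda(X))$ is admissible for $K=1$.

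Linear substitutions and finite maxima preserve this property. Take jointly circular Gaussian $X_1,\dots,X_r$ with **any** covariance, and events $\mathcal E_i=\{u_i(\lambda(X_i))\le c_i\}$ with $u_i$ as above. Theorem 1 gives

$$\mathbb P\Big(\bigcap_{i\le r}\mathcal E_i\Big)\ge\mathbb P\Big(\bigcap_{i\le l}\mathcal E_i\Big)\,\mathbb P\Big(\bigcap_{i>l}\mathcal E_i\Big)\ge\prod_i\mathbb P(\mathcal E_i). \tag{6}$$

Examples of $u$ are $\lambda_1$, $\prod_a\lambda_a$ and $\sum_a\log(1+\lambda_a)$. In particular, consider the outage events $\log\det(1+\sum_{j\in J}A_jA_j^\dagger)\le c_J$ of different groups $J$ of transmitters. They are positively correlated, whatever the $\Sigma_j$.

We turn to arbitrary increasing statistics. Some restriction on the covariance is now unavoidable. Let $X$ be a $2\times2$ upper triangular matrix with independent standard complex Gaussian entries. Then $XX^\dagger$ is a sum of two Wishart matrices with covariances $\operatorname{diag}(1,0)$ and $1$. Increasing $|X_{12}|^2$ raises its trace and preserves its determinant. So $\lambda_2(X)$ is negatively correlated with $|X_{12}|^2$.

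The setting we use is the following. For $i=1,\dots,r$, let

$$K_iX=L_iX+XR_i$$

be a positive definite operator on $n_i\times N_i$ matrices, with $L_i$ and $R_i$ Hermitian. The inner product is $\operatorname{tr}X^\dagger X'$. Let $Z_i$ be **independent** matrices with densities proportional to $e^{-\operatorname{tr}Z^\dagger K_iZ}$. These are the ensembles of [6]. They include correlated Wishart matrices and sums with scalar covariances.

Let $T_i$ be linear maps from $\mathbb C^d$ to $n_i\times N_i$ matrices such that

$$T_iT_i^\dagger\le1,\qquad T_iK=K_iT_i. \tag{7}$$

The second condition is automatic when $K$ and all $K_i$ are the identity. Let $z$ have the law $\gamma_W$ with $W$ admissible. For bounded increasing Borel functions $g_i$, put

$$Y=\sum_ig_i(\lambda(T_iz)),\qquad\widetilde Y=\sum_ig_i(\lambda(Z_i)). \tag{8}$$

We shall prove that

$$\mathbb E(s-Y)_+\ge\mathbb E(s-\widetilde Y)_+\qquad\text{for all real }s. \tag{9}$$

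*Reductions.* We may take the $g_i$ nonnegative and continuous. Indeed, for any finite measure, an increasing Borel set of spectra is approximated from inside by the spectra in $U=C+\mathbb R_+^n$, with $C$ compact. The indicator of $U$ is the limit of the increasing functions $(1-l\operatorname{dist}(\cdot,U))_+$. We apply this to the level sets of $g_i$, using the sum of the laws of $\lambda(T_iz)$ and $\lambda(Z_i)$.

By continuity we may next assume $T_iT_i^\dagger<1$. Adjoin matrix variables $\eta_i$, replace $K$ by $K\oplus K_1\oplus\dots\oplus K_r$, and set

$$X_0=z,\qquad X_i=T_iz+(1-T_iT_i^\dagger)^{1/2}\eta_i.$$

The potential $W(z)+l\sum_i\|\eta_i\|^2$ is admissible, and the original problem is recovered as $l\to\infty$. After renaming, we may therefore assume that $T_iT_i^\dagger=1$ and $T_iK=K_iT_i$. We may also assume that the entries of $X_0$ and of $X_i=T_iz$, $1\le i\le r$, together form a linear coordinate system. Different groups of coordinates need not be orthogonal.

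Finally, by the approximations of Sec. II, we may replace $\gamma_W$ by $h_\psi\gamma$ with $\psi\in\Psi$. Adding $\delta|z|^2$ to $\psi$, with $\delta\to0$ at the end, we may assume $\psi''\ge\delta>0$. We write $p$ for the density of $h_\psi\gamma$ and put $\varphi=|z|^2+\psi$.

*A trace formula.* For $\varepsilon>0$, let $\mathcal H$ be the Hilbert space of entire functions with

$$\|f\|^2=(\pi\varepsilon)^{-d}\int|f|^2e^{-\varphi/\varepsilon}\,d[z]<\infty.$$

Give the monomial $\prod_az_a^{\alpha_a}$ the weight $\sum_ak_a\alpha_a$. Let $\mathcal P_\omega$ be the finite-dimensional span of the monomials of weight $\omega$. The closure of $\{e^{itK}\}$ is a torus acting unitarily on $\mathcal H$. Hence $\mathcal H$ is the orthogonal sum of the $\mathcal P_\omega$, and the components of a function are the corresponding parts of its Taylor series.

Let $\rho$ act on $\mathcal P_\omega$ as the scalar $\det(1-e^{-\varepsilon K})e^{-\varepsilon\omega}$, so that $\operatorname{tr}\rho=1$. Let $B(z)$ be the reproducing kernel on the diagonal, and $v_z$ the normalized kernel at $z$. Thus $|f(z)|^2=B(z)|\langle v_z,f\rangle|^2$.

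For a unit vector $f\in\mathcal P_\omega$, a change of variables gives

$$(\pi\varepsilon)^{-d}\int|f(z)|^2e^{-\varphi(e^{\varepsilon K/2}z)/\varepsilon}\,d[z]=e^{-\varepsilon\omega}\det e^{-\varepsilon K}.$$

Let $\mathcal A$ be a bounded positive operator preserving every $\mathcal P_\omega$. Summing over an eigenbasis, we obtain

$$\operatorname{tr}\rho\mathcal A=\int\langle v_z,\mathcal Av_z\rangle\,p_\varepsilon(z)\,d[z],\qquad p_\varepsilon(z)=\frac{\det(e^{\varepsilon K}-1)}{(\pi\varepsilon)^d}\,B(z)\,e^{-\varphi(e^{\varepsilon K/2}z)/\varepsilon}. \tag{10}$$

In particular, $p_\varepsilon$ is a probability density.

The same construction with $\psi=0$ gives the Fock space, whose norm we write $\|\cdot\|_0$. There $B(z)=e^{|z|^2/\varepsilon}$, and $v_z$ is the coherent state

$$e_z(w)=e^{(z^\dagger w-|z|^2/2)/\varepsilon}.$$

In that case $p_\varepsilon$ is a Gaussian density tending to that of $\gamma$.

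*Eigenvalues and partitions.* We use classical facts about polynomials in the entries of an $n\times N$ matrix [2,18,19]. They form a direct sum $\bigoplus_\kappa M_\kappa$ over partitions with at most $\min(n,N)$ parts. This sum is orthogonal in Fock space. Each $M_\kappa$ is irreducible under $X\mapsto PXQ$ with $P,Q$ invertible.

By Pieri's rule, multiplication by a matrix entry maps $M_\kappa$ into the sum of the $M_{\kappa'}$, where $\kappa'$ is $\kappa$ with one box added. The sum of the $M_\kappa$ over an increasing set of partitions is therefore an ideal.

The Fock projection $P_\kappa$ onto $M_\kappa$ satisfies, with $\lambda=\lambda(X)$,

$$\|P_\kappa e_X\|_0^2=e^{-\sum_a\lambda_a/\varepsilon}\,\frac{f^\kappa s_\kappa(\lambda/\varepsilon)}{|\kappa|!}\ \le\ (1+|\kappa|)^{n^2}\prod_ae^{-\lambda_a/\varepsilon}\frac{(\lambda_a/\varepsilon)^{\kappa_a}}{\kappa_a!}. \tag{11}$$

Here $s_\kappa$ is the Schur polynomial and $f^\kappa$ counts standard tableaux. For the inequality, note that $f^\kappa\le|\kappa|!/\prod_a\kappa_a!$. Also, $s_\kappa(\lambda)$ is a sum of at most $(1+|\kappa|)^{n^2}$ monomials, none larger than $\prod_a\lambda_a^{\kappa_a}$.

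The product in Eq. (11) is a Poisson law. The Cauchy–Schwarz inequality and Poisson tail bounds show that the weights (11) concentrate at $\varepsilon\kappa=\lambda(X)$ as $\varepsilon\to0$. This is a Poissonized form of the spectrum estimation theorem [20]. Combining it with Eq. (10) for $\psi=0$ and $K=K_i$, we get

$$\varepsilon\kappa\longrightarrow\lambda(Z_i)\ \text{ in law, when }\kappa\text{ has the probabilities }\operatorname{tr}\rho P_\kappa. \tag{12}$$

*Ideals and events.* For each $i\ge1$, choose in every $M_\kappa$ a basis of polynomials in $X_i$ of definite weight. This is possible because $e^{tK_i}X=e^{tL_i}Xe^{tR_i}$. For $X_0$, use monomials. The products

$$b=b_0(X_0)\,b_1(X_1)\cdots b_r(X_r),\qquad b_i\in M_{\kappa^{(i)}}\quad(i\ge1),$$

form a basis of all polynomials. In general it is not orthogonal.

Draw $b$ at random, with probability equal to its $\rho$-eigenvalue. Weights add under multiplication, so the factors are independent. By Eq. (12),

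$$Y_b:=\sum_ig_i(\varepsilon\kappa^{(i)})\longrightarrow\widetilde Y\quad\text{in law.} \tag{13}$$

Fix $i$ and $t\ge0$. Let $I$ be the span of the $b$ with $g_i(\varepsilon\kappa^{(i)})>t$. It is an ideal, since $g_i$ is increasing. Let $P_I$ be the projection onto its closure in $\mathcal H$. The corresponding event is

$$\Omega=\{z:\ g_i(\lambda(T_iz))>t\}.$$

Fix $z\in\Omega$. Because $T_iT_i^\dagger=1$, the state $e_z$ is the product of $e_{T_iz}$ in the variables $X_i$ and a coherent state in orthogonal variables. Delete from the first factor the components with $g_i(\varepsilon\kappa)\le t$, and call the result $F$. All weight components of $F$ lie in $I$. By the concentration of Eq. (11) and the continuity of $g_i$,

$$\sup_w|F(w)-e_z(w)|^2e^{-|w|^2/\varepsilon}\le\|F-e_z\|_0^2\longrightarrow0. \tag{14}$$

The usual construction of peak functions [21], recalled in the Appendix, gives for any fixed $z$ entire functions $G$ such that

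$$|G(z)|^2e^{-\psi(z)/\varepsilon}\to1,\qquad\int|G|^2e^{-\psi/\varepsilon}=O(\varepsilon^d),\qquad\|e_zG\|^2\to\frac1{\det\varphi''(z)}. \tag{15}$$

Eqs. (14) and (15) give $\|(F-e_z)G\|\to0$. Thus $\|FG\|^2\to1/\det\varphi''(z)$ and $|FG(z)|^2e^{-\varphi(z)/\varepsilon}\to1$.

Since $I$ is an ideal, every weight component of $FG$ lies in $I$. Hence $P_I(FG)=FG$, and

$$B(z)\|P_Iv_z\|^2\ge|FG(z)|^2/\|FG\|^2.$$

We insert this in the definition of $p_\varepsilon$ and find

$$\liminf_{\varepsilon\to0}\ \|P_Iv_z\|^2\,p_\varepsilon(z)\ \ge\ \pi^{-d}\det K\,\det\varphi''(z)\,e^{-\mathcal D\varphi(z)}=p(z),\qquad z\in\Omega.$$

The same argument with $F=e_z$ gives $\liminf p_\varepsilon\ge p$ everywhere. Both are probability densities, by Eqs. (2) and (10), so $p_\varepsilon\to p$ in $L^1$. Fatou's lemma on $\Omega$ now yields

$$\int_\Omega\|(1-P_I)v_z\|^2\,p_\varepsilon\,d[z]\longrightarrow0. \tag{16}$$

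*Counting dimensions.* Let $S$ be the span of the $b$ with $Y_b\ge s$. Let $\Pi$ be the projection onto $S^\perp$, and put $q(z)=\|\Pi v_z\|^2\in[0,1]$.

Both $I$ and $S$ are spanned by subsets of the same basis. Within each $\mathcal P_\omega$,

$$\operatorname{tr}P_I\Pi P_I\le\operatorname{rank}\Pi P_I=\dim I-\dim(I\cap S).$$

By Eq. (10), this gives

$$\int q\,p_\varepsilon=\mathbb P(Y_b<s),\qquad\int\|\Pi P_Iv_z\|^2p_\varepsilon\le\mathbb P\big(g_i(\varepsilon\kappa^{(i)})>t,\ Y_b<s\big).$$

We have $q\le\|\Pi P_Iv_z\|^2+2\|(1-P_I)v_z\|$. So Eq. (16) implies

$$\int_\Omega q\,p_\varepsilon\le\mathbb P\big(g_i(\varepsilon\kappa^{(i)})>t,\ Y_b<s\big)+o(1).$$

Integrate over $0\le t\le\sup g_i$, using bounded convergence for the error, and sum over $i$. The result is

$$\int Yq\,p_\varepsilon\le\mathbb E\big[Y_b\,\mathbf 1_{Y_b<s}\big]+o(1).$$

Consequently

$$\int(s-Y)_+\,p_\varepsilon\ \ge\ \int(s-Y)\,q\,p_\varepsilon\ \ge\ \mathbb E(s-Y_b)_+-o(1).$$

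Letting $\varepsilon\to0$ and using Eq. (13) proves Eq. (9).

On a bounded interval, an increasing concave function is, up to a constant, a uniform limit of positive combinations of the functions $-(s-\cdot)_+$. We have thus obtained our main result on eigenvalues.

**Theorem 2.** *Let $z$ have the law $\gamma_W$ with $W$ admissible, let the $T_i$ satisfy Eq. (7), and let the $g_i$ be bounded increasing Borel functions. Then for every increasing concave $\chi:\mathbb R\to\mathbb R$,*

$$\mathbb E\,\chi\Big(\sum_ig_i(\lambda(T_iz))\Big)\ \le\ \mathbb E\,\chi\Big(\sum_ig_i(\lambda(Z_i))\Big). \tag{17}$$

We draw three consequences.

*Correlated matrices.* Let $W=0$ and $T_iT_i^\dagger=1$. Then $X_i=T_iz$ has the law of $Z_i$, so $\mathbb EY=\mathbb E\widetilde Y$. We may therefore add any linear function to $\chi$, and we get $\mathbb E\phi(Y)\ge\mathbb E\phi(\widetilde Y)$ for every convex $\phi$.

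Take $\phi(y)=e^{\pm y}$ and $g_i=\pm\log f_i$, first truncating $f_i$ away from $0$ and $\infty$. For nonnegative $f_i$ that are all increasing, or all decreasing, this gives

$$\mathbb E\prod_if_i(\lambda(X_i))\ \ge\ \prod_i\mathbb Ef_i(\lambda(X_i)). \tag{18}$$

Eq. (18) holds for any jointly circular Gaussian matrices that individually have independent standard entries. It also holds for any overlapping partial sums of $H$ when the $\Sigma_j^{-1}$ differ from one another by multiples of the identity. In that case $K$ has the same additive form as the $K_i$, and $T_i$ selects blocks of $X$.

*Non-Gaussian matrices.* Take $r=1$, $T_1=1$ and $\chi(y)=y$. A matrix $X$ with density proportional to $e^{-\operatorname{tr}X^\dagger K_1X-W(X)}$, with $W$ admissible for $K_1$, then satisfies

$$\lambda(X)\le_{\rm st}\lambda(Z_1). \tag{19}$$

Here $\le_{\rm st}$ compares the means of all bounded increasing functions. Equivalently [22], there is a coupling in which $\lambda_a(X)\le\lambda_a(Z_1)$ for every $a$.

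For square matrices and $K_1=1$, the smallest eigenvalue of $Z_1Z_1^\dagger$ is exponential with rate $n$ [23]. Therefore

$$\mathbb P\big(\lambda_n(X)>x\big)\le e^{-nx},\qquad x\ge0,$$

for every continuous, phase-invariant psh potential $W$, with equality at $W=0$. Neither independence of the entries nor rotational invariance is required.

*Sums with arbitrary covariances.* Let $H^\pm$ be the sum $H$ with each $\Sigma_j$ replaced by $\sigma_j^\pm1$. For any number of summands, the ordered spectra satisfy

$$\operatorname{spec}H^-\ \le_{\rm st}\ \operatorname{spec}H\ \le_{\rm st}\ \operatorname{spec}H^+. \tag{20}$$

The upper bound is Eq. (19) applied to Eq. (1).

For the lower bound, write $H^-=ZZ^\dagger$. Let $\xi_\alpha$ be the coordinates of the columns of $Z$, with block $j$ expressed in an eigenbasis of $\Sigma_j$. These variables are independent, and as $1\times1$ matrices they satisfy Eq. (7) with equality. The density of $X$ relative to that of $Z$ is

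$$\prod_\alpha\frac{e^{c_\alpha|\xi_\alpha|^2}}{\mathbb Ee^{c_\alpha|\xi_\alpha|^2}},\qquad c_\alpha\ge0.$$

Eq. (18), applied to $Z$ and all the $\xi_\alpha$, gives the claim. For two summands, each with at least $n$ degrees of freedom, both bounding laws are the degenerate ensembles solved in [4].

## IV. Summary and Discussion

We represented invariant plurisubharmonic deformations of a complex Gaussian law as limits of the densities $h_\psi$. A determinant inequality then gave a Gaussian correlation inequality for their sublevel sets. It applies to sums of Wishart matrices with arbitrary covariances. A dimension count for polynomial ideals gave a second inequality, for all increasing functions of the ordered eigenvalues, under condition (7). We have not obtained a closed eigenvalue density for general covariances.

The complex structure is essential in Eq. (19). Condition a standard real $2\times2$ Gaussian matrix to be a multiple of a rotation, which is a limit of even convex potentials. Both eigenvalues of $XX^T$ then equal one standard exponential variable, so $\mathbb P(\lambda_2\le x)\le x$. Without the conditioning, this probability is at least of order $\sqrt x$ for small $x$. The real analogue of Eq. (19) therefore fails.

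This example has dependent columns. Whether the upper bound in Eq. (20) holds for sums of independent real Wishart matrices is left open.

## Appendix

We prove the approximation statements of Sec. II and Eq. (15).

*Regular potentials.* Let $W$ be admissible. Convolution with a radial mollifier gives a smooth admissible $W_\delta\ge W$, converging to $W$ as $\delta\to0$.

Put $Q=z^\dagger Kz$. On $\{Q<l+3\}$, take a regularized maximum of $W_\delta$ and $c(Q-l-1)$. By this we mean a smooth convex function of two arguments, increasing in each, that equals their maximum when they differ by at least $1$. For large $c$, the result equals $W_\delta$ on $\{Q\le l\}$ and $c(Q-l-1)$ on $\{l+2\le Q<l+3\}$. Extend it by the latter expression.

The resulting function is regular. It is bounded below by its value at $0$, hence by $W(0)$. It converges pointwise to $W$ as $l\to\infty$ and $\delta\to0$.

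*An auxiliary equation.* Let $C_b^\infty$ denote the smooth real functions that are bounded together with all their derivatives. We use the theorem of Cheng and Yau [24] for complete Kähler manifolds of bounded geometry, in the special case of flat $\mathbb C^d$:

> If $c,\varepsilon>0$ and $\Gamma\in c|z|^2+C_b^\infty$, there is $\varphi\in c|z|^2+C_b^\infty$, with $\varphi''$ uniformly positive definite, such that
> $$\varphi-\varepsilon\log\det\varphi''=\Gamma. \tag{21}$$

Write $\Phi=\varphi''$, $\tau=\Phi^{-1}$ and $\Delta f=\operatorname{tr}(\tau f'')$. For a bounded smooth $f$, there is a sequence of points along which $f\to\sup f$ and $\limsup\Delta f\le0$. To see this, maximize $f-\delta|z|^2$ and let $\delta\to0$. We apply this maximum principle three times.

(i) Let $\tilde\varphi$ solve Eq. (21) with datum $\tilde\Gamma$ and the same $c$. By concavity of $\log\det$, the difference $f=\tilde\varphi-\varphi$ satisfies $f-\varepsilon\Delta f\le\tilde\Gamma-\Gamma$. Exchanging the two solutions as well, we obtain

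$$\|\tilde\varphi-\varphi\|_\infty\le\|\tilde\Gamma-\Gamma\|_\infty.$$

The solution is therefore unique, and it is invariant if $\Gamma$ is.

(ii) Differentiate Eq. (21) twice along a real direction $\xi$. Concavity gives $\varphi_{\xi\xi}-\varepsilon\Delta\varphi_{\xi\xi}\le\Gamma_{\xi\xi}$. Hence $\sup\varphi_{\xi\xi}\le\sup\Gamma_{\xi\xi}$.

(iii) We claim that $\Gamma''\ge1$ implies $\varphi''\ge1$. The computation is that of the Schwarz lemma in Kähler geometry [25]. Put $\Phi_a=\partial_a\Phi$, so that $\bar\partial_a\Phi=\Phi_a^\dagger$. By the symmetry of the derivatives of $\varphi$,

$$(\log\det\Phi)''=\Delta\Phi-\sum_{a,b}\tau_{ba}\,\Phi_a\tau\Phi_b^\dagger.$$

Differentiating $\tau=\Phi^{-1}$ twice and substituting, we get

$$\Delta\tau=-\tau\,(\log\det\Phi)''\,\tau+\sum_{a,b}\tau_{ba}\,\tau\Phi_b^\dagger\tau\Phi_a\tau.$$

The last sum is positive semidefinite. Eq. (21) gives $\varepsilon(\log\det\Phi)''=\Phi-\Gamma''$, and therefore

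$$\varepsilon\Delta\tau\ \ge\ \tau\Gamma''\tau-\tau\ \ge\ \tau^2-\tau.$$

For a constant unit vector $x$, the bounded positive function $f=x^\dagger\tau x$ thus satisfies $\varepsilon\Delta f\ge f^2-f$. The maximum principle gives $f\le1$, which is the claim.

*Derivation of Eq. (3).* Let $W$ be regular and $V=Q+W$. Then $V\in cQ+C_b^\infty$ for some $c\ge1$, and $V''\ge K$. Choose $M\ge2c$ such that $V_{\xi\xi}\le M\xi^\dagger K\xi$ for all $\xi$. For small $\varepsilon$, put

$$\theta=1-\varepsilon^2,\qquad\Lambda=\big((1-\varepsilon K)/\theta\big)^{1/2}=1-\tfrac\varepsilon2K+O(\varepsilon^2).$$

Starting from $\varphi_0=c|z|^2$, let $\varphi_{j+1}$ solve Eq. (21) with

$$\Gamma(z)=\theta\,\varphi_j(\Lambda z)+\varepsilon V(z).$$

We have $\theta\Lambda^2+\varepsilon K=1$. So $\Gamma$ inherits from $\varphi_j$ the following properties: it is invariant, it lies in $c|z|^2+C_b^\infty$, and it satisfies $\Gamma''\ge1$ and $\Gamma_{\xi\xi}\le M|\xi|^2$. By (i)–(iii), so does $\varphi_{j+1}$.

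By (i), $\|\varphi_{j+1}-\varphi_j\|_\infty\le\theta\|\varphi_j-\varphi_{j-1}\|_\infty$. Choose $j$ so that the left side is at most $\varepsilon^2$, and put $\varphi=\varphi_{j+1}$.

Plurisubharmonicity gives $\varphi_{\xi\xi}+\varphi_{i\xi,i\xi}\ge0$. Hence $|\varphi_{\xi\xi}|\le M|\xi|^2$ and $1\le\varphi''\le M$, uniformly in $\varepsilon$. Invariance gives $\nabla\varphi(0)=0$. By Taylor's formula,

$$\varphi(z)-\theta\varphi(\Lambda z)=\varepsilon\,\mathcal D\varphi(z)+\varepsilon^2\varphi(0)+O(\varepsilon^2|z|^2).$$

Now $\psi=\varphi-|z|^2$ belongs to $\Psi$, and Eq. (21) becomes

$$\log h_\psi=-W+\varepsilon\varphi(0)+O\big(\varepsilon(1+|z|^2)\big).$$

Evaluating at $z=0$ shows that $\varepsilon\varphi(0)$ stays bounded. So along a sequence $\varepsilon\to0$, the functions $h_\psi\le M^d$ converge pointwise to a constant multiple of $e^{-W}$. Eq. (2) fixes the constant, and Eq. (3) follows.

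*Derivation of Eq. (15).* Fix $z$, and recall that $\psi''\ge\delta$. Let $P$ be a holomorphic quadratic polynomial with

$$\psi(w)=2\operatorname{Re}P(w)+\sum_{a,b}\psi''_{ab}(z)(w-z)_a\overline{(w-z)_b}+O(|w-z|^3).$$

Let $\zeta$ be a smooth cutoff equal to $1$ near $z$, supported in a ball on which $\psi-2\operatorname{Re}P\ge\delta|w-z|^2/2$. Hörmander's estimate [26] provides a solution of $\bar\partial\beta=e^{P/\varepsilon}\bar\partial\zeta$ with

$$\int|\beta|^2e^{-\psi/\varepsilon}\le\frac{2\varepsilon}\delta\int|\bar\partial\zeta|^2e^{(2\operatorname{Re}P-\psi)/\varepsilon}=O(e^{-c_0/\varepsilon}),\qquad c_0>0.$$

The function $G=\zeta e^{P/\varepsilon}-\beta$ is entire. Near $z$, the function $\beta e^{-P/\varepsilon}$ is holomorphic. The mean value inequality on a ball of radius $\sqrt\varepsilon$ therefore gives $|\beta(z)|^2e^{-\psi(z)/\varepsilon}\to0$. This proves the first statement in Eq. (15). The other two follow from Laplace's method for $\zeta e^{P/\varepsilon}$, since $|e_z(w)|^2e^{-|w|^2/\varepsilon}=e^{-|w-z|^2/\varepsilon}$.
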